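\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\qed}{\hfill $\square$}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Exact recovery and sharp rates for factored couplings\\
in multi-marginal optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Factored multi-marginal optimal transport (F-MMOT) looks for the cheapest coupling under which
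prescribed blocks of variables are independent. It contains CO-Optimal transport (COOT) as a special
case. Tran, Janati, Redko, Flamary and Courty replaced the independence constraint by a
Kullback-Leibler penalty of weight $\eps$, and proved that F-MMOT is recovered in the limit
$\eps\to\infty$. In this paper, we show that, for discrete costs with pairwise interactions between
blocks, no limit is needed. Once $\eps$ exceeds an explicit threshold, the block marginals of every
minimiser solve F-MMOT exactly. This covers every discrete COOT problem, and the threshold is optimal
in the worst case up to an absolute constant. When $k\geq3$ blocks interact, exact recovery can fail.
We prove that the worst-case rates are then $\eps^{-k/(k-2)}$ for the excess cost and $\eps^{-1/(k-2)}$
for the distance to the solution set. We also expand the optimal value, with a sharp remainder, and
give a criterion satisfied by the solutions selected in the limit.
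\end{abstract}

\section{Introduction}

Multi-marginal optimal transport (MMOT) \citep{Gangbo98} minimises a linear cost over the joint laws
with $N$ given marginals. If the variables are grouped into blocks which are required to be independent,
one obtains the non-convex factored problem F-MMOT of \citep{Tran21}. With two blocks of two variables,
this is COOT \citep{Redko20}, the bilinear relaxation of the Gromov-Wasserstein (GW) problem
\citep{Memoli11}. The authors of \citep{Tran21} penalise the dependence between blocks with a weight
$\eps$ and obtain a difference of convex (DC) program, called MMOT-DC. Their main result
\citep[Proposition 3.2]{Tran21} states that, for discrete marginals, the value tends to that of F-MMOT as
$\eps\to\infty$ and to that of MMOT as $\eps\to0$, and that cluster points of minimisers solve the
limiting problems. It gives no rate, and no guarantee on the couplings obtained at a given $\eps$.

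Much more is known when each block is a single variable, in which case MMOT-DC is the convex entropic
transport problem \citep{Cuturi13}. The convergence as $\eps\to0$ is then exponential in the discrete
setting \citep{Cominetti94,Weed18}, and rates for continuous marginals are given in \citep{Nenna23}. The
regime $\eps\to\infty$ is also well understood \citep{Feydy19,Peyre25}, but there the limiting problem has
a single feasible point, so the question of recovery does not arise. The same penalty is used in
\citep{Wu26} to interpolate between exact and mean-field variational inference, a setting with an
additional entropy term and no marginal constraints. On the other hand, small smooth perturbations of a
linear program are known to return exact solutions \citep{Mangasarian79}, and this property has been
characterised for convex programs \citep{Friedlander07}. These results do not apply to the multilinear
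problem F-MMOT. To our knowledge, the qualitative statement of \citep{Tran21} remains the best available
for general blocks.

\paragraph{Contributions}
We replace the interpolation result of \citep{Tran21} by a quantitative theorem whose exponents are all
optimal. First, we prove exact recovery at finite $\eps$ for pairwise costs, with no uniqueness or
non-degeneracy assumption, and for arbitrary costs when F-MMOT has finitely many solutions. Second, we
show that in the remaining cases the worst-case rate is determined by the number of blocks which interact
in the cost, and we construct matching examples. We complete the picture by an expansion of the value for
large $\eps$, whose first-order term is also valid for continuous marginals, and by an exponential rate
for small $\eps$. All proofs are in the Appendix.

\section{Preliminary knowledge}

\paragraph{Notations.}
Let $\mu_1,\dots,\mu_N$ be probability measures on Polish spaces $X_1,\dots,X_N$, and let $U(\mu)$ be the
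set of their couplings. The cost $C$ is a bounded, continuous and non-constant function on $\prod_nX_n$,
and
\[
  \omega=\sup C-\inf C
\]
is its oscillation. We write $\langle C,P\rangle$ or $\E_PC$ for an integral, and $[n]=\{1,\dots,n\}$.
The setting is \textit{discrete} if all $X_n$ are finite. Measures are then tensors, and
$H(P)=\langle\log P,P\rangle$ is the negative entropy. The symbols $\|\cdot\|$ and $\dist$ refer to the
total variation norm, which is the $\ell^1$ norm for tensors. For probability measures $P,Q$ and bounded
$f$, we use the inequalities of Pinsker and Gibbs,
\[
  \KL(P|Q)\geq\tfrac12\|P-Q\|^2,\qquad \KL(P|Q)-\E_Pf\geq-\log\E_Qe^f.
\]

\paragraph{Factored MMOT and its relaxation.}
Fix a partition $\cT=(\cT_m)_{m=1}^M$ of $(1,\dots,N)$ into $M\geq2$ blocks. We denote by $z_m$ the
variable in $\prod_{n\in\cT_m}X_n$, and by $U_m$ the set of couplings of $(\mu_n)_{n\in\cT_m}$. Each
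$P\in U(\mu)$ has block marginals $P_m\in U_m$, and we set $P_{\#\cT}=P_1\otimes\dots\otimes P_M$. The
factored couplings form the set $U_\cT=\{Q_1\otimes\dots\otimes Q_M:Q_m\in U_m\}$. For $\eps>0$, let
\[
  J_\eps(P)=\langle C,P\rangle+\eps\,\KL(P|P_{\#\cT}).
\]
The problems MMOT, MMOT-DC and F-MMOT are, respectively,
\[
  V_0=\min_{P\in U(\mu)}\langle C,P\rangle,\qquad
  V_\eps=\min_{P\in U(\mu)}J_\eps(P),\qquad
  V_\infty=\min_{Q\in U_\cT}\langle C,Q\rangle.
\]
The minima are attained, by weak compactness and the joint lower semicontinuity of $\KL$. Since the
penalty is nonnegative and vanishes on $U_\cT$, we have $V_0\leq V_\eps\leq V_\infty$. We call $\cS_0$ and
$\cS_\infty$ the solution sets of MMOT and F-MMOT. Throughout, $P_\eps$ is an \textit{arbitrary} global
minimiser of MMOT-DC, and
\[
  Q_\eps=(P_\eps)_{\#\cT}\in U_\cT .
\]

\section{Quantitative interpolation}

\subsection{Motivation}

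When MMOT-DC serves as a solver for COOT or GW, as in the experiments of \citep{Tran21}, only the block
marginals of $P_\eps$ are kept. The relevant question is therefore how good the factored coupling $Q_\eps$
is. For large $\eps$, it minimises a perturbation of size $1/\eps$ of the F-MMOT objective.

The usual argument for the exactness of such a perturbation requires the objective to grow linearly with
the distance to its solution set. This holds for linear programs but fails for F-MMOT. Already with
$2\times2$ couplings in each block, the objective can be the function $x_1\cdots x_k$ on $[0,1]^k$, which
grows like the $k$-th power of the distance along the diagonal. We will see that this degeneracy is
harmless for $k=2$, while it dictates the rate for $k\geq3$.

\subsection{Interaction order, gaps and residual cost}

\begin{definition}[Interaction order]
Let $2\leq k\leq M$. The cost has \underline{order $k$} if it is a sum of functions, each of which depends
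on at most $k$ of the blocks $z_1,\dots,z_M$.
\end{definition}
Every cost has order $M$. In particular, every COOT cost has order $2$.

\begin{definition}[Excess cost and gaps]
The \underline{excess cost} of $Q=Q_1\otimes\dots\otimes Q_M\in U_\cT$ is
\[
  \cE(Q)=\cE(Q_1,\dots,Q_M)=\langle C,Q\rangle-V_\infty\in[0,\omega].
\]
In the discrete setting, $\Delta$ is the smallest positive value of $\cE(w_1,\dots,w_M)$, where each $w_m$
is a vertex of the polytope $U_m$. Similarly, $\Gamma$ is the smallest positive value of
$\langle C,P\rangle-V_0$ over the vertices $P$ of $U(\mu)$. A gap is infinite if there is no positive value.
\end{definition}

\begin{definition}[Residual cost]
For $Q\in U_\cT$, the \underline{residual cost} is
\[
  C^Q=C-\sum_{m=1}^M\E_Q[C\,|\,z_m]+(M-1)\E_QC.
\]
We set $\sigma^2(Q)=\E_Q[(C^Q)^2]$ and $\sigma_*^2=\max_{Q\in\cS_\infty}\sigma^2(Q)$.
\end{definition}
Thus $C^Q$ is the non-additive part of $C$ in Hoeffding's decomposition \citep{Hoeffding48} under $Q$.

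\subsection{Theoretical properties}

We begin with the estimates which do not require finite supports.

\begin{proposition}[General marginals]\label{prop:general}
On arbitrary Polish spaces, the following hold.
\begin{enumerate}
  \item For every $\eps>0$, we have $(V_\infty-V_\eps)+\cE(Q_\eps)\leq\omega^2/(8\eps)$ and
  $\|P_\eps-Q_\eps\|\leq\omega/\eps$.
  \item As $\eps\to\infty$, we have $\eps(V_\infty-V_\eps)\to\sigma_*^2/2$ and $\eps\,\cE(Q_\eps)\to0$.
  Every weak cluster point of $(P_\eps)$ lies in $\cS_\infty$ and maximises $\sigma^2$ on this set.
\end{enumerate}
\end{proposition}

In the discrete setting of \citep{Tran21}, the excess cost is far smaller than these estimates suggest.
This is our main result.

\begin{theorem}[Sharp interpolation between MMOT and F-MMOT]\label{thm:main}
In the discrete setting, let $C$ have order $k$. Let $D_m=\prod_{n\in\cT_m}|X_n|$, and let $D=\prod_mD_m$ be
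the number of entries of $C$.
\begin{enumerate}
  \item \textbf{Exact recovery.} Suppose that $k=2$ or that $\cS_\infty$ is finite. If
  $\eps>40\,\omega^2/\Delta$, then
  \[
    Q_\eps\in\cS_\infty\qquad\text{and}\qquad\dist(P_\eps,\cS_\infty)\leq\omega/\eps.
  \]
  Moreover, every $Q\in U_\cT$ with $\supp Q\subset\supp Q_\eps$ solves F-MMOT. When $M=2$, it is enough
  that $\eps>10\,\omega^2/\Delta$.

  \item \textbf{Higher-order interactions.} Suppose that $k\geq3$. For every $\eps>0$,
  \[
    \cE(Q_\eps)\leq\omega D\,\theta^k,\qquad
    \dist(P_\eps,\cS_\infty)\leq\frac\omega\eps+2\theta\sum_{m=1}^MD_m,
    \qquad\text{where }\theta=\Big(\frac{10D\omega^2}{\Delta\,\eps}\Big)^{\frac1{k-2}}.
  \]

  \item \textbf{Expansion of the value.} As $\eps\to\infty$,
  \[
    V_\eps=V_\infty-\frac{\sigma_*^2}{2\eps}+O(\eps^{-\alpha_k}),\qquad
    \alpha_k=\begin{cases}2&\text{if }k\leq4,\\ k/(k-2)&\text{if }k\geq4.\end{cases}
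  \]

  \item \textbf{Small regularisation.} Let $I_*=\min_{P\in\cS_0}\KL(P|P_{\#\cT})$ and
  $\rho=\exp(I_*-\Gamma/\eps)$. For every $\eps>0$,
  \[
    0\leq V_0+\eps I_*-V_\eps\leq\eps\log(1+\rho),\qquad\dist(P_\eps,\cS_0)\leq2e\rho.
  \]
\end{enumerate}
\end{theorem}

Several comments can be made. First, the theorem with $k=M$ applies to every cost, so it implies both
halves of \citep[Proposition 3.2]{Tran21}. Second, if $C$ lies outside a finite union of hyperplanes, then
distinct products of vertices have distinct costs and $\cS_\infty$ is a singleton. Exact recovery is thus
generic for every $M$. Third, the last item adapts the argument of \citep{Weed18} to a non-convex penalty.
It quantifies the observation, made in the appendix of \citep{Tran21}, that the cluster points as
$\eps\to0$ minimise the penalty on $\cS_0$.

\paragraph{Consequence for the GW distance.}
Take $\cT_1=(1,2)$, $\cT_2=(3,4)$ and discrete marginals $\mu_3=\mu_1$, $\mu_4=\mu_2$. The GW problem is
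$\min_{R\in U_1}\langle C,R\otimes R\rangle$. Its bilinear relaxation is known to be tight when the
objective is concave \citep{Konno76,Redko20,Sejourne21}; see \citep{Vayer26} for a recent account. Our
theorem transfers this tightness to MMOT-DC at finite $\eps$.

\begin{corollary}\label{cor:gw}
Suppose that $C(z_1,z_2)=C(z_2,z_1)$ and that $\langle C,(R-R')\otimes(R-R')\rangle\leq0$ for all
$R,R'\in U_1$. If $\eps>10\,\omega^2/\Delta$, then both block marginals of $P_\eps$ solve the GW problem.
If moreover $C$, $n\mu_1$ and $n\mu_2$ have integer entries for some integer $n\geq1$, then
$\eps>10\,\omega^2n^2$ is enough.
\end{corollary}
The assumption holds in particular for the conditionally negative definite kernels considered in
\citep[Corollary 3.3]{Tran21}.

\section{Structure of the solutions}

The first three items of Theorem \ref{thm:main} rest on one estimate. It says that any two factors of
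$Q_\eps$ can be replaced by arbitrary couplings carried by their supports, at almost no cost.

\begin{lemma}[Replacement of two blocks]\label{lem:replace}
In the discrete setting, write $Q_\eps=Q_1\otimes\dots\otimes Q_M$ and consider the faces
$A_m=\{R\in U_m:\supp R\subset\supp Q_m\}$. For all $i\neq j$, $R_i\in A_i$ and $R_j\in A_j$,
\[
  \cE(R_i,R_j,Q_{-ij})\leq\frac{10\,\omega^2}{\eps},
\]
where $(R_i,R_j,Q_{-ij})$ is the tuple $(Q_1,\dots,Q_M)$ with $Q_i,Q_j$ replaced by $R_i,R_j$.
\end{lemma}

The bound depends neither on the number of blocks, nor on their sizes, nor on how little mass $Q_i$ and
$Q_j$ give to the supports of $R_i$ and $R_j$. The first-order optimality condition accounts for the
replacement of one block. The second block comes from the second-order condition: a large interaction
between $R_i-Q_i$ and $R_j-Q_j$ would give $J_\eps$ a direction of negative curvature.

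For $M=2$, the lemma bounds the excess cost of every pair of vertices of $A_1\times A_2$, and exact recovery
follows as soon as the bound is below $\Delta$. For a cost of order $k$, it bounds by $O(1/\eps)$ the
product of any $k-2$ of the $k$ weights of a suboptimal combination of vertices. The product of all $k$
weights is then $O(\eps^{-k/(k-2)})$.

\section{Evaluation on explicit examples}

We now test the bounds on instances which can be analysed by hand. Table \ref{tab:rates} summarises the
outcome for large $\eps$.

\begin{proposition}[Sharpness]\label{prop:sharp}
\leavevmode
\begin{enumerate}
  \item Let $3\leq k\leq M$. There are a cost of order $k$ on $N=2M$ uniform two-point marginals and a
  constant $c>0$ such that, for all large $\eps$ and every minimiser $P_\eps$,
  \[
    \cE(Q_\eps)\geq c\,\eps^{-\frac k{k-2}},\qquad
    \dist(P_\eps,\cS_\infty)\geq c\,\eps^{-\frac1{k-2}},\qquad
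    V_\eps\leq V_\infty-\frac{\sigma_*^2}{2\eps}-c\,\eps^{-\frac k{k-2}}.
  \]
  \item For every $c<1/8$, there are a discrete COOT problem with a unique solution and a value
  $\eps>c\,\omega^2/\Delta$ for which $Q_\eps\notin\cS_\infty$. The constant $1/8$ in Proposition
  \ref{prop:general} is optimal for each of $V_\infty-V_\eps$ and $\cE(Q_\eps)$.
  \item For every $\kappa>0$, there is a problem with $M=2$ on compact spaces for which
  $\cE(Q_\eps)\sim c\,\eps^{-1-\kappa}$ as $\eps\to\infty$, with $c>0$.
  \item In Theorem \ref{thm:main}, the order $\eps^{-1}$ of the distance in item 1, the order $\eps^{-2}$ of
  the remainder in item 3 and the order $e^{-\Gamma/\eps}$ in item 4 are attained.
\end{enumerate}
\end{proposition}

The first item shows that exact recovery fails for three interacting blocks, so Lemma \ref{lem:replace}
has no analogue for three replaced blocks. The third item shows that it also fails for continuous
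marginals, where no power better than $\eps^{-1}$ holds in general.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Order of the cost & $\cE(Q_\eps)$ & $\dist(P_\eps,\cS_\infty)$ & $|V_\eps-V_\infty+\sigma_*^2/(2\eps)|$\\
\hline
$k=2$ & $0$ for large $\eps$ & $\eps^{-1}$ & $\eps^{-2}$\\
$k=3$ & $\eps^{-3}$ & $\eps^{-1}$ & $\eps^{-2}$\\
$k\geq4$ & $\eps^{-k/(k-2)}$ & $\eps^{-1/(k-2)}$ & $\eps^{-k/(k-2)}$\\
\hline
\end{tabular}
\caption{Rates as $\eps\to\infty$ in the discrete setting. Each entry is an upper bound for every instance,
up to a constant depending on the instance, and is attained by some instance.}
\label{tab:rates}
\end{table}

\section{Discussion and conclusion}

We have shown that MMOT-DC is an exact relaxation of discrete COOT, and more generally of F-MMOT with
pairwise costs, beyond a finite value of the regularisation. For higher-order costs, we have determined
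the worst-case rates of convergence. Our statements concern global minimisers, and the DC algorithm of
\citep{Tran21} is not guaranteed to reach one. Also, while the exponents are optimal, we have not optimised
the dependence on $D$ for $k\geq3$, and the best constant in the threshold for $M=2$ is only located between
$1/8$ and $10$. Finally, it would be interesting to find regularity conditions under which the excess cost
for continuous GW problems decays like a higher power of $1/\eps$.

\newpage
\appendix

\section{Appendix}

\paragraph{Reduction to the block marginals.}
As in the nested formulation of \citep{Wu26}, we may first minimise with the block marginals fixed. For
$Q\in U_\cT$, let $W_\eps(Q)=\inf\{J_\eps(P):P_{\#\cT}=Q\}$. Then
\[
  V_\eps=W_\eps(Q_\eps)=\min_{Q\in U_\cT}W_\eps(Q).
\]
The quantity $W_\eps(Q)$ is an entropic transport cost. Its expansion for large $\eps$ is of a known type
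(see \citep{Peyre25} for two marginals). We prove a version which is uniform in $Q$.

\begin{lemma}\label{lem:expansion}
Let $\gamma(Q)=\E_Q[(C^Q)^3]$. For all $Q\in U_\cT$ and $\eps\geq M\omega$, we have $|C^Q|\leq M\omega$ and
\[
  \Big|W_\eps(Q)-\langle C,Q\rangle+\frac{\sigma^2(Q)}{2\eps}-\frac{\gamma(Q)}{6\eps^2}\Big|
  \leq\frac{(M\omega)^4}{\eps^3}.
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:expansion}.}
The identity $C^Q=(C-\E_Q[C|z_1])-\sum_{m\geq2}(\E_Q[C|z_m]-\E_QC)$ gives $|C^Q|\leq M\omega$. Let
$Y=-C^Q/\eps$. Then $|Y|\leq1$ and $\E_Q[Y|z_m]=0$ for every $m$. Since $C-C^Q$ is a sum of functions of
single blocks, every $P$ with $P_{\#\cT}=Q$ satisfies
\[
  J_\eps(P)-\langle C,Q\rangle=\eps\big(\KL(P|Q)-\E_PY\big).
\]
By Gibbs' inequality, the right-hand side is at least
\[
  -\eps\log\E_Qe^Y\geq-\eps(\E_Qe^Y-1)\geq-\eps\,\E_Q\big[Y^2/2+Y^3/6+Y^4\big].
\]
Conversely, $P=(1+Y)Q$ satisfies $P_{\#\cT}=Q$. For this choice, the right-hand side equals
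\[
  \eps\,\E_Q\big[(1+Y)\log(1+Y)-Y^2\big]\leq-\eps\,\E_Q\big[Y^2/2+Y^3/6-Y^4\big],
\]
because $(1+y)\log(1+y)=y+\sum_{n\geq2}\frac{(-y)^n}{n(n-1)}$ on $[-1,1]$. \qed

\paragraph{Proof of Proposition \ref{prop:general}.}
Let $P\in U(\mu)$ and $d=\|P-P_{\#\cT}\|$. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
  J_\eps(P)\geq\langle C,P_{\#\cT}\rangle-\frac{\omega d}2+\frac{\eps d^2}2
  \geq\langle C,P_{\#\cT}\rangle-\frac{\omega^2}{8\eps}.
\end{equation}
For $P=P_\eps$, this is the first claim. As $J_\eps(P_\eps)\leq J_\eps(Q_\eps)=\langle C,Q_\eps\rangle$, the
first inequality in \eqref{eq:pinsker} also gives $d\leq\omega/\eps$.

For the second item, the independence of the blocks under $Q$ yields
\[
  \sigma^2(Q)=\E_Q[C^2]-\sum_m\E_Q\big[\E_Q[C|z_m]^2\big]+(M-1)(\E_QC)^2.
\]
Each term is the integral of a bounded continuous function against a finite product of factors of $Q$.
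Hence $\sigma^2$ is weakly continuous on the compact set $U_\cT$, and $\sigma_*^2$ is well defined. Set
$G(\eps)=\eps(V_\infty-V_\eps)$. By Lemma \ref{lem:expansion}, uniformly in $Q\in U_\cT$,
\begin{equation}\label{eq:G}
  G(\eps)\geq\tfrac12\sigma^2(Q)-\eps\,\cE(Q)-O(1/\eps),\qquad
  G(\eps)=\tfrac12\sigma^2(Q_\eps)-\eps\,\cE(Q_\eps)+O(1/\eps).
\end{equation}
Taking for $Q$ a maximiser of $\sigma^2$ on $\cS_\infty$, we obtain
\[
  \sigma_*^2+2\eps\,\cE(Q_\eps)\leq\sigma^2(Q_\eps)+O(1/\eps).
\]
By the first item, all cluster points of $(Q_\eps)$ lie in $\cS_\infty$, so
$\limsup\sigma^2(Q_\eps)\leq\sigma_*^2$. Therefore $\sigma^2(Q_\eps)\to\sigma_*^2$, $\eps\,\cE(Q_\eps)\to0$ and
$G(\eps)\to\sigma_*^2/2$. Finally, $(P_\eps)$ and $(Q_\eps)$ have the same cluster points, since
$\|P_\eps-Q_\eps\|\to0$. \qed

\paragraph{Proof of Lemma \ref{lem:replace}.}
Let $\tau=\omega/\eps$. Since $\cE\leq\omega$, we may assume $\tau\leq1/10$. Write $P=P_\eps$. We group the
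variables as $y_1=z_i$, $y_2=z_j$ and $y_3=(z_m)_{m\neq i,j}$, where $y_3$ takes a single value if $M=2$. For
a tensor $Z$, let $Z^{(1)},Z^{(2)},Z^{(3)}$ be the corresponding three marginals. Put
\[
  \nu_b=P^{(b)},\qquad\nu=\nu_1\otimes\nu_2\otimes\nu_3,\qquad R=R_i\otimes R_j\otimes\nu_3.
\]
Both $P$ and $R$ are carried by the product set $\Omega=\supp\nu$, to which we restrict all tensors. Let
$p=P/\nu$. There is a constant $K$ such that every $P'\in U(\mu)$ with third marginal $\nu_3$ satisfies
\begin{equation}\label{eq:three}
  J_\eps(P')=\langle C,P'\rangle+\eps\Big(H(P')-\sum_{b=1}^3H\big((P')^{(b)}\big)\Big)+K.
\end{equation}

\textit{Step 1: optimality conditions.}
The tensors $(1-s)P+s\nu\in U(\mu)$ have the same three marginals as $P$. As $s\downarrow0$,
\[
  J_\eps\big((1-s)P+s\nu\big)-J_\eps(P)=\eps\,\nu(\{p=0\})\,s\log s+O(s).
\]
The optimality of $P$ thus forces $p>0$ on $\Omega$.

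Call a tensor $Z$ on $\Omega$ a \textit{direction} if $Z^{(1)}$ is a multiple of $R_i-\nu_1$, $Z^{(2)}$ is a
multiple of $R_j-\nu_2$, and $Z^{(3)}=0$. For small $|s|$, the tensor $P+sZ$ then belongs to $U(\mu)$ and has
third marginal $\nu_3$. Differentiating \eqref{eq:three} once and twice at $s=0$, we get
\begin{equation}\label{eq:optimality}
  \langle C+\eps\log p,Z\rangle=0,\qquad
  \sum_\Omega\frac{Z^2}P\geq\sum_{y_1}\frac{(Z^{(1)})^2}{\nu_1}+\sum_{y_2}\frac{(Z^{(2)})^2}{\nu_2}.
\end{equation}

\textit{Step 2: bounds on the density.}
By \eqref{eq:optimality}, $C+\eps\log p$ is orthogonal to every tensor whose three marginals vanish. Hence
$C+\eps\log p=u_1(y_1)+u_2(y_2)+u_3(y_3)$ for some functions $u_b$. The constraint $P^{(1)}=\nu_1$ reads
\[
  e^{-u_1(y_1)/\eps}=\sum_{y_2,y_3}e^{(u_2(y_2)+u_3(y_3)-C(y))/\eps}\,\nu_2(y_2)\nu_3(y_3).
\]
So the oscillation of $u_1$ is at most $\omega$, and likewise for $u_2$ and $u_3$. Consequently, $\log p$
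varies by at most $2\tau$ when one argument changes, and by at most $3\tau$ when two arguments change. As
$p(y_1,\cdot,\cdot)$ has mean $1$ under $\nu_2\otimes\nu_3$, we deduce that
\begin{equation}\label{eq:density}
  |\log p|\leq3\tau.
\end{equation}

\textit{Step 3: the first-order condition.}
By \eqref{eq:three}, we have $J_\eps(R)-J_\eps(P)=\langle C,R\rangle-\langle C+\eps\log p,P\rangle$. Since
$R-P$ is a direction, this equals $-\eps\langle\log p,R\rangle$. With $c=1-\langle p,R\rangle$, the bound
\eqref{eq:density} gives
\begin{equation}\label{eq:first}
  \frac{J_\eps(R)-V_\eps}{\eps}=\langle p-1-\log p,R\rangle+c\leq e^{3\tau}-1-3\tau+c.
\end{equation}

\textit{Step 4: the second-order condition.}
It remains to bound $c$ from above by a multiple of $\tau^2$. Define
\[
  f(y_1)=\frac{R_i(y_1)}{\nu_1(y_1)}-1,\qquad g(y_2)=1-\frac{R_j(y_2)}{\nu_2(y_2)}.
\]
Then $\E_Pf=\E_Pg=0$ and $\E_P[fg]=1-\langle p,R\rangle=c$. Let
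\[
  r_1=\E_P[g\,|\,y_1],\qquad r_2=\E_P[f\,|\,y_2],\qquad r_3=\E_P[f+g\,|\,y_3],\qquad r=r_1+r_2+r_3,
\]
and consider
\[
  Z=(f+g)P-r\nu.
\]
Each $r_b$ has mean zero under $\nu_b$, so $(r\nu)^{(b)}=r_b\nu_b$. It follows that $Z^{(1)}=f\nu_1$,
$Z^{(2)}=g\nu_2$ and $Z^{(3)}=0$, and $Z$ is a direction. Moreover, $\E_\nu[fr]=\E_{\nu_1}[fr_1]=c$, and
similarly $\E_\nu[gr]=c$. Therefore
\begin{align*}
  \sum_\Omega\frac{Z^2}P&=\E_P[(f+g)^2]-2\,\E_\nu[(f+g)r]+\E_\nu[r^2/p]\\
  &=\E_{\nu_1}[f^2]+\E_{\nu_2}[g^2]-2c+\E_\nu[r^2/p].
\end{align*}
In the second condition of \eqref{eq:optimality}, the right-hand side is $\E_{\nu_1}[f^2]+\E_{\nu_2}[g^2]$.
These two terms, which may be arbitrarily large, cancel. Using \eqref{eq:density}, we are left with
\begin{equation}\label{eq:second}
  2c\leq\E_\nu[r^2/p]\leq e^{3\tau}\sum_{b=1}^3\E_{\nu_b}[r_b^2].
\end{equation}

A random variable $\phi$ with mean $1$ and values in $[a,e^{2\tau}a]$ satisfies
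$\E[(\phi-a)(e^{2\tau}a-\phi)]\geq0$. Its variance is thus at most
$(e^{2\tau}a-1)(1-a)\leq\sinh^2\tau$. By Step 2, this applies to
\[
  1+\E_P[f\,|\,y_2]=\sum_{y_1,y_3}p(y_1,y_2,y_3)\,R_i(y_1)\,\nu_3(y_3).
\]
It applies in the same way to $1+\E_P[f|y_3]$, $1-\E_P[g|y_1]$ and $1-\E_P[g|y_3]$. So the sum in
\eqref{eq:second} is at most $(1+1+4)\sinh^2\tau$, and $c\leq3e^{3\tau}\sinh^2\tau$.

\textit{Step 5: conclusion.}
The functions $(e^{3\tau}-1-3\tau)/\tau^2$ and $3e^{3\tau}\sinh^2(\tau)/\tau^2$ are increasing. At
$\tau=1/10$, they are smaller than $5$ and $4.1$, respectively. Hence \eqref{eq:first} gives
$J_\eps(R)\leq V_\infty+9.1\,\omega^2/\eps$. The block marginals of $R$ are $(R_i,R_j,Q_{-ij})$. Applying
\eqref{eq:pinsker} to $R$, we conclude that $\cE(R_i,R_j,Q_{-ij})\leq(9.1+1/8)\,\omega^2/\eps$. \qed

\paragraph{Proof of Theorem \ref{thm:main}.}
We keep the notation of Lemma \ref{lem:replace} and set $\delta=10\,\omega^2/\eps$. The function $\cE$ is
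nonnegative and affine in each argument. Each $A_m$ is a face of $U_m$, so on tuples of vertices of
$A_1,\dots,A_M$, the value of $\cE$ is either $0$ or at least $\Delta$. Each $Q_m$ is a convex combination of
vertices of $A_m$. Since $Q_m\in A_m$, Lemma \ref{lem:replace} also covers the replacement of one block or of
none. If $\Delta=\infty$, then $\cE\equiv0$ and the first two items follow from Proposition
\ref{prop:general}. So we assume $\Delta<\infty$ in their proofs.

\medskip
\textit{Item 1.}
It suffices to show that $\cE$ vanishes on the tuples of vertices of $A_1,\dots,A_M$. It then vanishes on
$\prod_mA_m$, and the bound on the distance follows from Proposition \ref{prop:general}. If $M=2$ and
$\delta<\Delta$, this is immediate from Lemma \ref{lem:replace}. In the other cases, we have $4\delta<\Delta$.

Suppose that $\cS_\infty$ is finite and that some $A_i$ has two distinct vertices $w_i,w_i'$. For every tuple
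$w_{-i}$ of vertices of the other faces,
\begin{equation}\label{eq:two}
  \cE(w_i,w_{-i})+\cE(w_i',w_{-i})\geq\Delta,
\end{equation}
since otherwise both terms would vanish and $\cS_\infty$ would contain a segment. Averaging over $w_{-i}$
gives $\Delta\leq\cE(w_i,Q_{-i})+\cE(w_i',Q_{-i})\leq2\delta$, a contradiction. So $A_m=\{Q_m\}$ for every
$m$, and $\cE(Q_\eps)\leq\delta<\Delta$ implies $\cE(Q_\eps)=0$.

Suppose now that $k=2$. Take $i\neq j$, vertices $w_i,w_i'$ of $A_i$ and vertices $w_j,w_j'$ of $A_j$. As the
cost has order $2$, the mixed difference
\[
  \cE(w_i,w_j,\cdot)-\cE(w_i',w_j,\cdot)-\cE(w_i,w_j',\cdot)+\cE(w_i',w_j',\cdot)
\]
does not depend on the remaining arguments. If it were nonzero, the sum of the four values of $\cE$ would be
at least $\Delta$ for every choice of the remaining vertices. Averaging would give $\Delta\leq4\delta$. So all
mixed differences vanish. By changing one vertex at a time, we see that
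$\cE(w_i,w_{-i})-\cE(w_i',w_{-i})$ does not depend on $w_{-i}$. If it were nonzero, then \eqref{eq:two} would
hold for every $w_{-i}$, which again gives $\Delta\leq2\delta$. Thus $\cE$ is constant on the tuples of
vertices. The constant equals $\cE(Q_\eps)\leq\delta<\Delta$, so it is zero.

\medskip
\textit{Item 2.}
Both bounds are trivial if $\theta\geq1$, so assume $\theta<1$. Note that $\theta^{k-2}=D\delta/\Delta$. By
Carath\'eodory's theorem, $Q_m$ is a convex combination of at most $D_m$ vertices $w_m$ of $A_m$, with positive
weights $\lambda_m(w_m)$. We only consider these vertices below. Let $v_m$ be one of largest weight, so that
$\lambda_m(v_m)\geq1/D_m$. We claim that
\begin{equation}\label{eq:bad}
  \cE(w_1,\dots,w_M)>0\quad\Longrightarrow\quad
  \prod_{m=1}^M\lambda_m(w_m)\leq\theta^k\ \text{ and }\ \min_m\lambda_m(w_m)\leq\theta.
\end{equation}
Indeed, the map $\xi\mapsto\cE\big(((1-\xi_m)v_m+\xi_mw_m)_m\big)$ is then a nonzero multi-affine polynomial
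of degree at most $k$ on $[0,1]^M$. Let $S\subset[M]$ be minimal for inclusion among the sets whose monomial
has a nonzero coefficient, and let $l=|S|\leq k$. The value of the polynomial at the indicator of $S$ is this
coefficient. So the tuple $w'$, equal to $w$ on $S$ and to $v$ elsewhere, satisfies $\cE(w')\geq\Delta$.

For $i\neq j$, we expand $\cE(w_i',w_j',Q_{-ij})$ over the vertices and keep only the term of $w'$. Lemma
\ref{lem:replace} gives
\[
  \delta\geq\Delta\prod_{m\neq i,j}\lambda_m(w_m')\geq\frac\Delta D\prod_{m\in S\setminus\{i,j\}}\lambda_m(w_m),
  \qquad\text{that is,}\qquad
  \prod_{m\in S\setminus\{i,j\}}\lambda_m(w_m)\leq\theta^{k-2}.
\]
If $l\leq2$, a pair $\{i,j\}\supset S$ would give $\theta\geq1$. So $l\geq3$. We multiply the inequalities over
the $\binom l2$ pairs in $S$. Each weight appears $\binom{l-1}2$ times, whence
\[
  \prod_{m\in S}\lambda_m(w_m)\leq\theta^{(k-2)\frac l{l-2}}\leq\theta^k,
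\]
because $l/(l-2)\geq k/(k-2)$. One of these $l$ weights is then at most $\theta^{k/l}\leq\theta$. This proves
\eqref{eq:bad}.

There are at most $D$ tuples, so $\cE(Q_\eps)=\sum_w\cE(w)\prod_m\lambda_m(w_m)\leq\omega D\theta^k$. For the
distance, which never exceeds $2$, we may assume $\theta<1/D_m$ for all $m$. Let $Q_m'$ be obtained from $Q_m$
by moving to $v_m$ all the weights which are at most $\theta$. Then $\|Q_m-Q_m'\|\leq2\theta D_m$. The vertices
which remain all had weight greater than $\theta$, so $Q'=\bigotimes_mQ_m'\in\cS_\infty$ by \eqref{eq:bad}.
Finally,
\[
  \|P_\eps-Q'\|\leq\|P_\eps-Q_\eps\|+\sum_m\|Q_m-Q_m'\|\leq\frac\omega\eps+2\theta\sum_mD_m.
\]

\medskip
\textit{Item 3.}
We use the equality in \eqref{eq:G} at $\eps$, and the inequality at $2\eps$ with $Q=Q_\eps$. Together with
the first two items, this gives a constant $K$ such that, for all large $\eps$,
\[
  G(\eps)-G(2\eps)\leq\eps\,\cE(Q_\eps)+O(1/\eps)\leq K\eps^{1-\alpha_k}.
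\]
We sum this over $\eps,2\eps,4\eps,\dots$. Since $\alpha_k>1$ and $G$ tends to $\sigma_*^2/2$, we get
$G(\eps)\leq\sigma_*^2/2+O(\eps^{1-\alpha_k})$. The lower bound $G(\eps)\geq\sigma_*^2/2-O(1/\eps)$ is
contained in \eqref{eq:G}.

\medskip
\textit{Item 4.}
We follow the decomposition of \citep{Weed18}. Let $I(P)=\KL(P|P_{\#\cT})=H(P)-\sum_mH(P_m)$. A minimiser of
$I$ on $\cS_0$ shows that $V_\eps\leq V_0+\eps I_*$. If $\Gamma=\infty$, then $\cS_0=U(\mu)$ and the claims are
clear. Otherwise, by separating optimal and suboptimal vertices, we write $P_\eps=(1-\lambda)P'+\lambda P''$,
where $\lambda\in[0,1]$, $P'\in\cS_0$, $P''\in U(\mu)$ and $\langle C,P''\rangle\geq V_0+\Gamma$.

Let $h(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$. The monotonicity of the logarithm gives
$H(P_\eps)\geq(1-\lambda)H(P')+\lambda H(P'')-h(\lambda)$. As $P\mapsto H(P_m)$ is convex,
\[
  I(P_\eps)\geq(1-\lambda)I(P')+\lambda I(P'')-h(\lambda)\geq(1-\lambda)I_*-h(\lambda).
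\]
It follows that
\[
  0\leq\frac{V_0+\eps I_*-V_\eps}\eps\leq h(\lambda)+\lambda\log\rho\leq\log(1+\rho).
\]
Since $h(\lambda)\leq\lambda(1-\log\lambda)$, we also get $\lambda\leq e\rho$. Thus
$\|P_\eps-P'\|\leq2\lambda\leq2e\rho$. \qed

\paragraph{Proof of Corollary \ref{cor:gw}.}
Let $Q_\eps=Q_1\otimes Q_2$. By the assumption on $C$ and Theorem \ref{thm:main},
\[
  \langle C,Q_1\otimes Q_1\rangle+\langle C,Q_2\otimes Q_2\rangle\leq2\langle C,Q_1\otimes Q_2\rangle
  =2V_\infty\leq2\min_{R\in U_1}\langle C,R\otimes R\rangle.
\]
So $Q_1$ and $Q_2$ both attain the minimum. A two-marginal transportation polytope with integer margins has
integer vertices. Under the last assumption, the vertices of $U_1$ therefore have entries in
$\frac1n\mathbb Z$, and $\Delta\geq n^{-2}$. \qed

\paragraph{Proof of Proposition \ref{prop:sharp}.}
In the first two items, each block consists of two uniform signs. Let $a_m$ be the first sign of block $m$,
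and let $s_m\in\{0,1\}$ be the indicator that its two signs differ. The set $U_m$ is a segment, parametrised
by $x_m=\E s_m\in[0,1]$. Under any $Q\in U_\cT$, all the variables $a_m$ and $s_m$ are independent, and the
$a_m$ are uniform.

\medskip
\textit{Item 1.}
All sums and products run over $[k]$, and the index $m+1$ is taken cyclically in $[k]$. Let
$\beta=2/(2k-3)$. For a parameter $\eta\in(0,1]$ fixed below, define $C=\eta A+B$, where
\[
  A=\prod_ms_m,\qquad
  B=\sum_ma_{m+1}s_m+a_1a_2a_3\,\psi(s),\qquad
  \psi(s)=\Big(k-\sum_ms_m+\beta\sum_{i\neq j}s_is_j\Big)^{1/2},
\]
and the last sum is over ordered pairs. This cost depends only on the first $k$ blocks. Write
$x=(x_1,\dots,x_k)$, let $|x|$ be its Euclidean norm, and let $\pi(x)=\prod_mx_m$. For $Q\in U_\cT$, we have
$\langle C,Q\rangle=\eta\,\pi(x)$. So $V_\infty=0$ and $\cS_\infty=\{\pi(x)=0\}$.

The residual is linear in the cost, so $C^Q=\eta A^Q+B^Q$, where
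\[
  B^Q=\sum_ma_{m+1}(s_m-x_m)+a_1a_2a_3\,\psi(s).
\]
This function is odd in $a$, so $\E_Q[(B^Q)^3]=0$. Its terms are orthogonal, so
\[
  \E_Q[(B^Q)^2]=\sum_mx_m(1-x_m)+\E_Q[\psi^2]=k-q(x),\qquad
  q(x)=\frac{(2k-1)|x|^2-2(\sum_mx_m)^2}{2k-3}.
\]
We have $q(1,\dots,1)=-k/(2k-3)\leq-1/2$. By the Cauchy-Schwarz inequality, $q(x)\geq-|x|^2$ for all $x$, and
$q(x)\geq|x|^2/(2k-3)$ if a coordinate of $x$ vanishes. The compact set $\{x\geq0:|x|=1,\ q(x)\leq0\}$ therefore
avoids the coordinate hyperplanes. By homogeneity, there is $c_k>0$ such that
\begin{equation}\label{eq:cone}
  x\geq0\ \text{ and }\ q(x)\leq0\quad\Longrightarrow\quad\min_mx_m\geq c_k|x|.
\end{equation}

Below, $K$, $L$ and $t_0$ are positive constants which depend only on $k$ and $M$. Since $A\geq0$, the
definition of the residual gives $\E_Q|A^Q|\leq2M\pi(x)$. As $A^Q$ and $B^Q$ are uniformly bounded,
\[
  |\sigma^2(Q)-k+q(x)|+|\gamma(Q)|\leq K\eta\,\pi(x).
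\]
On $\cS_\infty$, we thus have $\sigma^2=k-q(x)\leq k$, with equality at $x=0$. So $\sigma_*^2=k$. Let
$t=1/\eps$. The oscillation of $C$ is bounded independently of $\eta$. Hence, by Lemma \ref{lem:expansion},
for all $t\leq t_0$ and $Q\in U_\cT$,
\begin{equation}\label{eq:model}
  \Big|W_\eps(Q)+\frac{tk}2-\eta\,\pi(x)-\frac t2q(x)\Big|\leq\frac\eta2\pi(x)+Lt^3.
\end{equation}

We now fix $\eta$ such that $32L(12\eta)^2\leq1$. For $t\leq\min(t_0,12\eta)$, let
\[
  r=\Big(\frac t{12\eta}\Big)^{\frac1{k-2}}\leq1.
\]
Then $\eta r^k=tr^2/12$. Also $r\geq t/(12\eta)$, so $Lt^2\leq r^2/32$. At $x=(r,\dots,r)$, the estimate
\eqref{eq:model} gives
\begin{equation}\label{eq:test}
  V_\eps+\frac{tk}2\leq tr^2\Big(\frac18-\frac14+\frac1{32}\Big)=-\frac3{32}\,tr^2.
\end{equation}
This is the claim on the value, because $tr^2$ is a constant multiple of $\eps^{-k/(k-2)}$.

Next, let $x$ be the parameter of $Q_\eps$. By \eqref{eq:model}, $V_\eps+tk/2\geq tq(x)/2-tr^2/32$. Comparing
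with \eqref{eq:test}, we get $q(x)\leq-r^2/8$. Hence $|x|\geq r/3$, and \eqref{eq:cone} gives
$\min_mx_m\geq c_kr/3$. It follows that $\cE(Q_\eps)=\eta\,\pi(x)\geq\eta(c_kr/3)^k$. Finally, each element of
$\cS_\infty$ gives zero mass to one of the events $\{s_m=1\}$, $m\in[k]$. Thus
$\dist(P_\eps,\cS_\infty)\geq2\min_mx_m\geq2c_kr/3$.

\medskip
\textit{Item 2.}
Let $M=2$ and $C=d(s_1+s_2)+s_1a_1a_2$, with $0\leq d\leq1$. Then $\omega=2+d$ and
$\langle C,Q\rangle=d(x_1+x_2)$. For $d>0$, the solution of F-MMOT is unique and $\Delta=d$. Let
$\ell=\eps\log\cosh(1/\eps)\in(0,1)$. Gibbs' inequality, applied to the law of $z_2$ given $z_1$, yields
\begin{equation}\label{eq:cosh}
  \E_P[s_1a_1a_2]+\eps\,\KL(P|P_{\#\cT})\geq-\ell\,\E_P[s_1].
\end{equation}
For $Q\in U_\cT$, the coupling
\begin{equation}\label{eq:tilt}
  P=\frac{\exp(-s_1a_1a_2/\eps)}{\cosh(s_1/\eps)}\,Q
\end{equation}
satisfies $P_{\#\cT}=Q$ and achieves equality. Hence $W_\eps(Q)=(d-\ell)x_1+dx_2$. If $0<d<\ell$, its only
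minimiser is $x=(1,0)$, so $\cE(Q_\eps)=\Delta>0$. Let $\eps\to\infty$ and $d/\ell\uparrow1$. Since
$\eps\ell\to1/2$, we have $\eps\Delta/\omega^2\to1/8$. This proves the claims on the threshold and on the
excess cost. For $d=0$, we get $V_\infty-V_\eps=\ell\sim\omega^2/(8\eps)$.

\medskip
\textit{Item 3.}
Let $\cT_1=(1,2)$ and $\cT_2=(3)$. The first variable is $(u,a_1)\in[0,1]\times\{\pm1\}$, where $u$ has density
$\kappa u^{\kappa-1}$ and $a_1$ is an independent uniform sign. The second and third variables are uniform
signs $a_1'$ and $a_2$. Let $s_1=\mathbf 1_{a_1\neq a_1'}$ and $C=s_1(u+a_1a_2)$. Then $V_\infty=0$ and
$\cE(Q)=\E_Q[s_1u]$. The inequality \eqref{eq:cosh} still holds, so
\[
  J_\eps(P)\geq\E_P[s_1(u-\ell)]\geq-\E[(\ell-u)_+].
\]
Both inequalities are equalities for the coupling \eqref{eq:tilt}, where $Q$ is defined by $a_1'=-a_1$ on
$\{u<\ell\}$ and $a_1'=a_1$ elsewhere. So every minimiser satisfies $s_1=\mathbf 1_{u<\ell}$ almost surely.
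Hence $\cE(Q_\eps)=\frac\kappa{1+\kappa}\ell^{1+\kappa}$, and $\ell\sim1/(2\eps)$.

\medskip
\textit{Item 4.}
Let $N=M$, so that $U_\cT$ has a single element $Q$. With uniform marginals on three points and
$C=\mathbf 1_{z_1=z_2}$, we have $C^Q=C-1/3$, $\sigma^2(Q)=2/9$ and $\gamma(Q)=2/27$. By Lemma
\ref{lem:expansion}, the remainder in the expansion of $V_\eps$ is of exact order $\eps^{-2}$. Moreover,
\[
  \frac\omega2\|P_\eps-Q\|\geq V_\infty-\langle C,P_\eps\rangle\geq V_\infty-V_\eps\sim\frac1{9\eps}.
\]
Finally, take $N=M=2$, uniform marginals on two points and $C=\mathbf 1_{z_1\neq z_2}$. Then $V_0=0$,
$\Gamma=1$, $I_*=\log2$, and $P_\eps$ is proportional to $e^{-C/\eps}$. So
$V_0+\eps I_*-V_\eps=\eps\log(1+e^{-1/\eps})$ and $\dist(P_\eps,\cS_0)=2/(1+e^{1/\eps})$. \qed

\end{document}
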